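# Certifying and Controlling Linear Systems with Multiplicative Noise from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second moments of a linear system with random coefficients involve about $d^4$ parameters, where $d$ is the state dimension. Existing methods for learning such systems use a number of samples polynomial in $d$. We show that, given a simulator and a bound $\kappa$ on the kurtosis of the noise, this dependence can be reduced exponentially. First, we give a data-dependent stopping rule that certifies mean-square stability with error probability $\delta$. It uses $O(\kappa\Gamma^2\log(d/\delta))$ transitions, up to an iterated logarithm of $\Gamma$, where $\Gamma$ is an effective horizon that the rule does not know. We prove a matching lower bound. Second, we show how to learn a stabilizing, near-optimal controller from a number of transitions that is polylogarithmic in $d$ and polynomial in the number of inputs and the other problem parameters. Neither procedure produces a Lyapunov function, and we prove that doing so requires $\Omega(d^3)$ transitions.

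## 1 Introduction

Multiplicative noise arises whenever the coefficients of a linear system fluctuate, for example through random gains, lossy communication links or random switching. The linear quadratic regulator (LQR) for such systems is classical [1, 2]. A controller has finite expected cost from every initial state exactly when the closed loop is *mean-square stable*. When the law of the coefficients is unknown, one therefore needs to find a good controller from data, and to certify from data that a proposed controller is stable.

Both tasks are harder than under additive noise, because typical trajectories are misleading. The scalar system $x_{t+1}=1.5\,\xi_tx_t$, with standard Gaussian $\xi_t$, tends to zero almost surely, while its second moment grows as $2.25^t$. The usual remedy is to estimate the second moments of the coefficients and then solve a Lyapunov or Riccati equation. This is expensive in high dimension, and it leaves a basic question unanswered: *how many transitions do certification and control actually require?*

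We answer this question for certification in the simulator model. For control, we show that polynomial dependence on the state dimension is unnecessary. Both results rest on one device: we query the simulator at Gaussian superpositions of its earlier outputs. By linearity, this preserves the evolution of second moments. It also makes the relative variance of every fixed nonnegative quadratic form independent of the dimension.

### 1.1 Related work

Xing et al. [3] give finite-sample guarantees for identifying the first and second moments of the coefficients. Coppens and Patrinos [4, 5] combine moment estimates with robust synthesis, and Modares et al. [6] give a recent data-driven design with probabilistic guarantees. Gravell et al. [7] analyze policy gradient methods. All guarantees known to us for an unstructured unknown noise law grow polynomially with $d$, and we know of no matching lower bounds.

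Gatsis and Pappas [8] study the sample complexity of verifying mean-square stability when the only unknown is a packet-loss probability. Kenanian et al. [9] certify stability under worst-case switching, and Pan et al. [10] study the almost-sure growth rate. These two criteria differ from ours. For non-random coefficients, Hu et al. [11] stabilize a system with few unstable modes from a sublinear number of samples, and Perdomo et al. [12] obtain dimension-free regret under additive noise.

Several of our tools have precedents. Vanneste [13] estimates moment growth rates of random matrix products by cloning and pruning trajectories. Resampling from a Gaussian with the current empirical covariance appears in ensemble Kalman filtering [14] and in covariance matrix adaptation [15]. Geometrically growing epochs with a computable stopping test are used by Khamaru et al. [16] for tabular policy evaluation. Our controller is built by policy search by dynamic programming [17], with exploration extended one step at a time as in Misra et al. [18].

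### 1.2 Contributions

Theorem 1 analyzes a one-line recursion with a stopping rule. On an unstable system, the rule stops with probability at most $\delta$. On a stable one, it stops after a number of queries that adapts to the instance and is logarithmic in $d$. Theorem 2 shows that its joint dependence on kurtosis, horizon, dimension and confidence is optimal, apart from an iterated logarithm of the horizon.

Theorem 3 gives a stabilizing, near-optimal periodic controller from polylogarithmically many queries in $d$. Its exponents are large, and we do not claim that they are optimal. Theorem 4 shows that polynomial dependence on the number of inputs is necessary. It also shows that every method that outputs a Lyapunov matrix needs $\Omega(d^3)$ queries, on systems that Theorem 1 certifies with $O(\log d)$.

Section 2 sets up the model. Sections 3 and 4 treat certification and control, Section 5 contains the proofs, and Section 6 lists open questions. Standard facts are collected in the appendix.

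### 1.3 Notation

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The semidefinite order is $\preceq$, and $\chi(P)$ is the condition number of $P\succ0$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2 Background

### 2.1 Linear systems with multiplicative noise

The state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^m$ obey
$$x_{t+1}=A_tx_t+B_tu_t,$$
where the matrices $M_t=[A_t\;B_t]$ are i.i.d. copies of a random matrix $M$ with finite fourth moments. The law of $M$, including its mean, is unknown. For a gain $K\in\mathbb R^{m\times d}$, we use the shorthands
$$\bar K=\begin{pmatrix}I_d\\K\end{pmatrix},\qquad U=\begin{pmatrix}0\\I_m\end{pmatrix},\qquad \mathcal F(Z)=\mathbb E[MZM^\top].$$

**Generative observation model.** A query is a vector $z=(x,u)$, which may depend on earlier responses. The response is $Mz$ for a fresh copy of $M$. The matrix itself is not observed.

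**Kurtosis condition.** We assume throughout that, for a known $\kappa\ge3$,
$$\mathbb E(w^\top Mz)^4\le\kappa\big(\mathbb E(w^\top Mz)^2\big)^2\qquad\text{for all } w,z.\tag{1}$$

**Example 1.** Condition (1) holds in each of the following models (see Appendix B).

- The entries of $M$ are jointly Gaussian, with any mean and covariance. Here $\kappa=3$.
- $M=M^{(0)}+\sum_j\xi_jM^{(j)}$, with any number of unknown matrices and independent centered $\xi_j$ of kurtosis at most $\kappa_0\ge3$. Here $\kappa=8\kappa_0$.
- $M$ takes finitely many values, each with probability at least $p$. Here $\kappa=\max\{3,1/p\}$.

### 2.2 Mean-square stability and optimal control

A controller is *mean-square stabilizing* if $\mathbb E|x_t|^2\to0$ from every initial state. For a fixed gain $K$, define an operator on symmetric matrices by
$$\mathcal L(P)=\bar K^\top\,\mathbb E[M^\top PM]\,\bar K.$$
Since $\mathbb E|x_t|^2=x_0^\top\mathcal L^t(I)x_0$, the closed loop is stable if and only if the spectral radius satisfies $\rho(\mathcal L)<1$.

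Fix a known matrix $\Sigma_0=\mathbb E[x_0x_0^\top]$ with unit trace. The LQR cost is
$$J=\mathbb E\sum_{t\ge0}\big(|x_t|^2+|u_t|^2\big).$$
Other positive definite state and input weights reduce to this case by a change of coordinates, which preserves (1). If the system is stabilizable, the optimal cost is $J^\star=\operatorname{tr}(P^\star\Sigma_0)$. It is attained by a gain $K^\star$ that satisfies [2]
$$P^\star=\bar K^{\star\top}\big(I+\mathbb E[M^\top P^\star M]\big)\bar K^\star.\tag{2}$$

## 3 Certificates for mean-square stability

In this section the gain $K$ is fixed. A *$\delta$-valid certifier* is a sequential procedure that may stop and declare the closed loop stable. On every unstable closed loop satisfying (1), it must do so with probability at most $\delta$.

### 3.1 An instance-dependent horizon

We measure the difficulty of a stable instance by
$$\Gamma=\inf\left\{\frac1\gamma\Big(1+\frac{\log\chi(P)}{\log 2d}\Big)\;:\;P\succ0,\ \gamma\in(0,1],\ \mathcal L(P)\preceq(1-\gamma)P\right\}.\tag{3}$$
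This quantity is finite for every stable closed loop: take $P=\sum_{t\ge0}\mathcal L^t(I)$ and $\gamma=1/\|P\|$. If some Lyapunov matrix with decay rate $\gamma$ has condition number polynomial in $d$, then $\Gamma=O(1/\gamma)$.

### 3.2 Early stopping: the GRaCe procedure

The following procedure needs no knowledge of $\Gamma$, and no bound on the size of $M$.

> **Algorithm GRaCe** (Gaussian Resampling Certificate). Inputs: $K$, $\kappa$ and $\delta$.
>
> For epochs $j=1,2,\dots$:
>
> 1. Set $\delta_j=\delta/(2j^2)$, $\ \ell_j=\log(d/\delta_j)$, $\ \eta_j=2^{-j}/(3\kappa)$ and $N_j=\lceil3\kappa4^j\ell_j\rceil$. Initialize $\widehat\Sigma_0=I_d$.
> 2. For $t=1,\dots,N_j$:
>    - Draw $x\sim N(0,\widehat\Sigma_{t-1})$, query $\bar Kx$, and call the response $y$.
>    - Set $\widehat\Sigma_t=(1-\eta_j)\widehat\Sigma_{t-1}+\eta_j\,yy^\top$.
>    - If $\operatorname{tr}\widehat\Sigma_t\le\delta_j\exp(-3\kappa\eta_j^2t)$, stop and declare stability.

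**Theorem 1.** *Suppose that (1) holds, and let $\delta\in(0,1/2]$.*

*(a) If the closed loop is unstable, GRaCe stops with probability at most $\delta$.*

*(b) If it is stable, GRaCe stops after at most*
$$C\,\kappa\,\Gamma^2\log\frac{d\log(8\Gamma)}{\delta}$$
*queries, both in expectation and with probability at least $1-\delta$.*

The proof is in Section 5.1.

When fewer than $d$ responses have been seen, $\widehat\Sigma_t$ need not approximate its expectation in the semidefinite order. The proof does not require it to. Instability is witnessed by a single fixed quadratic form. Although that form is unknown, its value on $\widehat\Sigma_t$ is unlikely to decay, and so neither is the trace.

### 3.3 A matching lower bound

**Theorem 2.** *Let $d\ge1$, $\kappa\ge3$, $\Gamma\ge2$ and $\delta\le1/16$. There is a stable closed loop that satisfies (1) and has horizon $\Gamma$, on which every $\delta$-valid certifier makes at least*
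$$\tfrac1{72}\,\kappa\,\Gamma^2\log(d/\delta)$$
*queries in expectation.*

The proof is in Section 5.2.

The lower bound holds even if each query reveals the whole coefficient matrix. Observing only transitions therefore costs nothing in the minimax sense. Theorems 1 and 2 agree up to a constant whenever $\log\Gamma$ is at most polynomial in $d/\delta$. Iterated logarithms like the remaining one are familiar from sequential tests with an unknown margin [19]. Theorem 2 also shows that the kurtosis condition cannot simply be dropped.

## 4 Learning a near-optimal controller

We now let the learner choose the controller. A *periodic controller* cycles through a finite list of gains $K_0,\dots,K_{T-1}$.

### 4.1 A guarantee polylogarithmic in the state dimension

**Theorem 3.** *Suppose that (1) holds and that the system is stabilizable. Let $H,b\ge1$ be known bounds with $P^\star\preceq HI$ and $\mathbb E[M^\top M]\preceq bI$, and let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that makes at most*
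$$\kappa\left(\frac{mHb\log(2d)}{\varepsilon\delta}\right)^{C}$$
*queries and returns a periodic controller. With probability at least $1-\delta$, this controller is mean-square stabilizing and has cost at most $J^\star+\varepsilon$.*

The proof is in Section 5.3. No initial stabilizing controller is needed, and the stability guarantee covers every initial state.

### 4.2 The finite-horizon problem

Theorem 3 is deduced from a finite-horizon result in which $d$ does not appear. For a horizon $h$ and gains $K_0,\dots,K_{h-1}$, define
$$P_h=I,\qquad G_t=I+\mathbb E[M^\top P_{t+1}M],\qquad P_t=\bar K_t^\top G_t\bar K_t.\tag{4}$$
Thus $x^\top P_tx$ is the cost-to-go from state $x$, and $z^\top G_tz$ is the cost-to-go from the state-input pair $z$. We write $P_t^*$, $G_t^*$ and $K_t^*$ for the optimal quantities. Dynamic programming gives $P_t^*\preceq P_t$ and $U^\top G_t^*\bar K_t^*=0$.

**Proposition 1.** *Suppose that (1) holds. Let $S_0\succeq0$ be known, with trace at most $2$. Let $\Lambda\ge\max\{100,m,T,1/\varepsilon,1/\delta\}$ be an integer such that $\mathbb E[M^\top M]\preceq\Lambda I$, and such that $P_t^*\preceq\Lambda I$ for all $t\le h\le T$. Then $4\kappa\Lambda^{100}$ queries suffice to find gains for horizon $T$ that satisfy*
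$$\operatorname{tr}\big((P_0-P_0^*)S_0\big)\le\varepsilon$$
*with probability at least $1-\delta$.*

The algorithm and its analysis are in Section 5.4. The main structural fact is that a policy of moderate cost, run with noisy inputs, dominates the second moments of the optimal policy up to a factor independent of $d$.

### 4.3 Two tasks that need polynomially many samples

**Theorem 4.** *Let $\kappa=9$, and let $k$ be sufficiently large. Each of the following tasks requires more than $k^3/12$ queries, if it is to be solved with probability $2/3$ on every instance.*

*(a) Given a stable closed loop with $d=2k$ and $\Gamma\le2\cdot10^4$, return a matrix $P\succ0$ with $\mathcal L(P)\preceq P$.*

*(b) Given a system with $d=m=k$ that satisfies the assumptions of Theorem 3 with $H=2\cdot10^4$ and $b=2$, return a stabilizing periodic controller.*

The proof is in Section 5.5. By part (a), no improved analysis of a method that exhibits a Lyapunov matrix can match Theorem 1. By part (b), the dependence on $m$ in Theorem 3 must be at least cubic.

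## 5 Proofs

Both upper bounds use the following consequence of the kurtosis condition.

**Lemma 1.** *Let $z\sim N(0,Z)$ be independent of $M$, let $W\succeq0$, and set $Y=(Mz)^\top W(Mz)$. Then $\mathbb EY=\operatorname{tr}(W\mathcal F(Z))$ and $\mathbb EY^2\le3\kappa(\mathbb EY)^2$.*

*Proof.* The formula for the mean is immediate. Write $W=\sum_iw_iw_i^\top$ and $V=\mathbb E[M^\top WM]$. Minkowski's inequality and (1) give
$$\mathbb E[Y^2\mid z]^{1/2}\le\sum_i\mathbb E[(w_i^\top Mz)^4\mid z]^{1/2}\le\sqrt\kappa\;z^\top Vz.$$
For Gaussian $z$ and $V\succeq 0$, we have
$$\mathbb E(z^\top Vz)^2=(\operatorname{tr}VZ)^2+2\operatorname{tr}\big((VZ)^2\big)\le3(\operatorname{tr}VZ)^2.\tag{5}$$
Combining the two displays proves the claim. ∎

### 5.1 Proof of Theorem 1

#### 5.1.1 Proof of part (a)

Suppose that $\rho=\rho(\mathcal L)\ge1$. By Fact 1, there is a matrix $P\succeq0$ of unit trace with $\mathcal L(P)=\rho P$. Fix an epoch $j$, write $\eta=\eta_j$, and set $v_t=\operatorname{tr}(P\widehat\Sigma_t)$. Then $v_0=1$ and $0<v_t\le\operatorname{tr}\widehat\Sigma_t$.

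Let $y$ be the response at step $t$, and put
$$Y=\frac{y^\top Py}{\rho\,v_{t-1}},\qquad s=\eta(Y-1)\ge-\eta.$$
By Lemma 1, conditionally on the past, $Y$ has mean $1$ and variance at most $3\kappa-1$. Since $\rho\ge1$, we have $v_t\ge(1+s)v_{t-1}$. The identity $1/(1+s)=1-s+s^2/(1+s)$ then gives
$$\mathbb E\Big[\frac{v_{t-1}}{v_t}\,\Big|\,\text{past}\Big]\le1+\frac{\eta^2(3\kappa-1)}{1-\eta}\le1+3\kappa\eta^2,$$
where the last step uses $\eta\le1/(3\kappa)$.

Hence $e^{-3\kappa\eta^2t}/v_t$ is a nonnegative supermartingale starting at $1$. If the procedure stops in epoch $j$, this supermartingale has reached $1/\delta_j$. By Fact 2, this has probability at most $\delta_j$. The claim follows because $\sum_j\delta_j\le\delta$.

#### 5.1.2 Proof of part (b)

Choose $(P,\gamma)$ in (3) with objective value at most $2\Gamma$. Scale $P$ so that $I\preceq P\preceq\chi I$, where $\chi=\chi(P)$. Consider the recursion of epoch $j$, run for all $N_j$ steps. Each step multiplies $\mathbb E\operatorname{tr}(P\widehat\Sigma_t)$ by at most $1-\eta_j\gamma$, so
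$$\mathbb E\operatorname{tr}\widehat\Sigma_t\le d\chi\,e^{-\eta_j\gamma t}.$$

Let $j_*=\lceil\log_2(8\Gamma)\rceil$. For $j\ge j_*$, we have
$$\gamma2^j\ge4+\frac{4\log\chi}{\log2d}.$$
Also $3\kappa\eta_j=2^{-j}$, $\ N_j\eta_j\ge2^j\ell_j$ and $\ell_j\ge\log2d$. By Markov's inequality at $t=N_j$, epoch $j$ fails to stop with probability at most
$$\frac{d\chi}{\delta_j}\,e^{-N_j\eta_j(\gamma-2^{-j})}\le\chi\,e^{-(\gamma2^j-2)\ell_j}\le e^{-2\ell_j}\le\min\{\delta,1/16\}.$$

The first $j_*$ epochs use at most $CN_{j_*}$ queries, which gives the high-probability bound. Moreover, $\ell_{j+1}\le2\ell_j$, so $N_{j+1}\le8N_j$. The later epochs therefore contribute at most $\sum_{i\ge1}16^{-i}8^iN_{j_*}=N_{j_*}$ queries in expectation. Finally, $N_{j_*}\le C\kappa\Gamma^2\log(d\log(8\Gamma)/\delta)$. ∎

### 5.2 Proof of Theorem 2

Put $\gamma=1/\Gamma$, $\ p=1/\kappa$ and $p'=p/(1-\gamma)\le2/3$. Take $B=0$ and
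$$A=\sqrt{\kappa(1-\gamma)}\;\operatorname{diag}(s_1b_1,\dots,s_db_d),$$
where the $s_i$ are uniform signs, $b_i\sim\mathrm{Bernoulli}(p_i)$, and all these variables are independent.

In instance $0$, every $p_i$ equals $p$. Then $\mathcal L(I)=(1-\gamma)I$, so the horizon (3) equals $\Gamma$. In instance $i\ge1$, the parameter $p_i$ alone is changed to $p'$, which makes $\rho(\mathcal L)=1$. The diagonal entries are centered with kurtosis at most $\kappa$, so every instance satisfies (1) by Appendix B.

Reveal $A$ at every query. Direct calculation gives
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p'-p)^2}{p'(1-p')}\le q,\qquad \frac{(p'-p)^2}{p(1-p)}\le q,\qquad\text{where } q=\frac{6\gamma^2}{\kappa}.$$
Let $\tau$ be the number of queries before stopping. We may assume that $\mathbb E_0\tau<\infty$. Set $N=\lfloor2\mathbb E_0\tau\rfloor$, and let $\mathbb P_i$ be the law, in instance $i$, of the first $N$ matrices and the certifier's randomness. The event $\{\tau\le N\}$ has probability at least $1/2$ under $\mathbb P_0$, and at most $\delta$ under each other $\mathbb P_i$.

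The data-processing inequality gives
$$Nq\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$

Next let $\bar{\mathbb P}=d^{-1}\sum_{i\ge1}\mathbb P_i$. The $d$ likelihood ratios are independent under $\mathbb P_0$. Hence the chi-squared divergence of $\bar{\mathbb P}$ from $\mathbb P_0$ is at most $(e^{Nq}-1)/d$. It is also at least $4\,\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)^2\ge4(7/16)^2>3/4$. Therefore
$$Nq\ge\log(1+3d/4)\ge\tfrac12\log d.$$

Together these bounds give $6Nq\ge\log(d/\delta)$. Since $\mathbb E_0\tau\ge N/2$, the theorem follows. ∎

### 5.3 Proof of Theorem 3

Set
$$\alpha=\frac{\varepsilon}{16H^2},\qquad\theta=\frac{\varepsilon}{8H},\qquad\beta=\frac{2Hd}{\theta},\qquad T=\Big\lceil\frac2\alpha\log\frac{4\beta^2}{\varepsilon}\Big\rceil.$$
We work with the inflated system $\sqrt{1+\alpha}\,M$, which can be simulated by rescaling responses. Its initial second moment is taken to be $S_0=\Sigma_0+\theta I/d$.

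Let $c=1+2\alpha H\le2$ and $Q=\bar K^{\star\top}\bar K^\star\succeq I$. By (2),
$$\bar K^{\star\top}\big(I+(1+\alpha)\,\mathbb E[M^\top(cP^\star)M]\big)\bar K^\star=Q+(1+\alpha)c(P^\star-Q)\preceq cP^\star,$$
because $\alpha cP^\star\preceq2\alpha HI\preceq(c-1)Q$. Since $I\preceq cP^\star$, induction shows that all optimal finite-horizon cost matrices of the inflated system are at most $cP^\star\preceq2HI$.

We may therefore apply Proposition 1 with accuracy $\varepsilon/8$ and
$$\Lambda=\big\lceil\max\{100,m,T,2H,2b,8/\varepsilon,1/\delta\}\big\rceil.$$
This gives the stated number of queries. With probability at least $1-\delta$, the inflated cost matrix $P_0$ of the resulting gains satisfies
$$\operatorname{tr}(P_0S_0)\le c(J^\star+\theta H)+\varepsilon/8\le J^\star+\varepsilon/2\le2H.$$
Since $S_0\succeq\theta I/d$, it follows that $\|P_0\|\le\beta$.

Now repeat these gains periodically on the original system. Within a period, inflation multiplies the state at time $t$ by $(1+\alpha)^{t/2}$. A period started at any state $x$ therefore costs at most $x^\top P_0x$, and ends with
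$$\mathbb E|x_T|^2\le r|x|^2,\qquad\text{where } r=\beta(1+\alpha)^{-T}\le\frac{\varepsilon}{4\beta}\le\frac12.$$
Thus the controller is mean-square stabilizing. The first period costs at most $J^\star+\varepsilon/2$. All later periods together cost at most $\beta\sum_{i\ge1}r^i\le\varepsilon/2$. ∎

### 5.4 Proof of Proposition 1

Let $\mathcal K=\{K:\|K\|_F\le\Lambda\}$. Every optimal gain lies in $\mathcal K$, since it has rank at most $m$ and satisfies $K_t^{*\top}K_t^*\preceq P_t^*\preceq\Lambda I$.

The algorithm solves the horizon-$h$ problem in stages $h=1,\dots,T$. Stage $h$ begins with *reference gains* $R_0,\dots,R_{h-1}\in\mathcal K$. These are the gains returned by stage $h-1$, followed by $R_{h-1}=0$. Running them with independent standard Gaussian noise added to the input produces the second moments
$$Z_t=\bar R_tS_t\bar R_t^\top+UU^\top,\qquad S_{t+1}=\mathcal F(Z_t).\tag{6}$$
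We call the reference gains *admissible* if $\operatorname{tr}S_t\le\Lambda^5$ for all $t<h$. This holds at stage $1$.

The stage then works backward. For $t=h-1,\dots,0$, the gains already chosen determine $G_t$ through (4). The algorithm seeks $K_t\in\mathcal K$ such that
$$f_t(K_t)\le\min_{K\in\mathcal K}f_t(K)+\Lambda^{-33},\qquad\text{where } f_t(K)=\operatorname{tr}(\bar K^\top G_t\bar KS_t).\tag{7}$$
Define
$$e_t=\operatorname{tr}\big((P_t-P_t^*)S_t\big),\qquad\Delta_t=G_t-G_t^*\succeq0.$$
Then $e_h=0$, and (4) and (6) give
$$\operatorname{tr}(\Delta_tZ_t)=e_{t+1}.\tag{8}$$

We need two lemmas, which are proved below.

**Lemma 2.** *If the reference gains are admissible and (7) holds at times $t,\dots,h-1$, then $e_t\le2\Lambda^{-22}$.*

**Lemma 3.** *There is a routine that makes at most $4\kappa\Lambda^{98}$ queries and returns $K_t\in\mathcal K$. If the reference gains are admissible and $e_{t+1}\le1$, its output satisfies (7) with probability at least $1-\Lambda^{-3}$.*

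The algorithm calls this routine at most $T^2$ times, with fresh samples each time. It thus makes at most $4\kappa\Lambda^{100}$ queries. Within an admissible stage, Lemma 2 supplies the condition $e_{t+1}\le1$ as long as the earlier calls have succeeded.

Suppose that stage $h$ is admissible and all its calls succeed. By (8), running its output with input noise has total cost
$$\operatorname{tr}(P_0S_0)+\sum_{t<h}\operatorname{tr}(U^\top G_tU)\le(2\Lambda+1)+\Lambda(2\Lambda^3+1)\le\Lambda^5.$$
Here we used $\|G_t^*\|\le1+\Lambda^2\le2\Lambda^2$. This cost bounds $\mathbb E|x_t|^2$ for every $t\le h$, so the reference gains of stage $h+1$ are admissible.

By induction and a union bound, all calls succeed with probability at least $1-T^2\Lambda^{-3}\ge1-\delta$. On this event, the last stage has $e_0\le2\Lambda^{-22}\le\varepsilon$. ∎

#### 5.4.1 Proof of Lemma 2

**The reference gains cover the optimal policy.** Start from second moment $S_t$ at time $t$ and follow the optimal gains. Let $S^*_{t,s}$ be the second moment of the state at time $s\ge t$. Then
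$$\operatorname{tr}S^*_{t,s}\le\operatorname{tr}(P_t^*S_t)\le\Lambda^6.$$
We have $\bar K_s^*x=\bar R_sx+U(K_s^*-R_s)x$ and $\|K_s^*-R_s\|\le2\Lambda$. The inequality $(v+w)(v+w)^\top\preceq(1+1/\Lambda)vv^\top+(1+\Lambda)ww^\top$ therefore gives
$$\bar K_s^*S^*_{t,s}\bar K_s^{*\top}\preceq(1+1/\Lambda)\,\bar R_sS^*_{t,s}\bar R_s^\top+8\Lambda^9\,UU^\top.$$
The map $\mathcal F$ preserves the semidefinite order, so induction on $s$ yields $S^*_{t,s}\preceq8\Lambda^9(1+1/\Lambda)^{s-t}S_s$. Since $s-t\le\Lambda$ and $8e\le\Lambda$, we obtain
$$S^*_{t,s}\preceq\Lambda^{10}S_s\qquad\text{and}\qquad\bar K_t^*S_t\bar K_t^{*\top}\preceq\Lambda^{10}Z_t.\tag{9}$$

**Later errors enter quadratically.** Define $\underline P_t\preceq P_t$ by $x^\top\underline P_tx=\min_u(x,u)^\top G_t(x,u)$. Let $z=\bar K_t^*x$. Since $U^\top G_t^*z=0$ and $U^\top G_tU\succeq I$, completing the square gives
$$z^\top G_tz-x^\top\underline P_tx=\big|(U^\top G_tU)^{-1/2}U^\top\Delta_tz\big|^2\le\|U^\top\Delta_tU\|\;z^\top\Delta_tz.$$
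By (8), $\|U^\top\Delta_tU\|\le e_{t+1}$. Average over $x$ with second moment $S_t$, and use (8) and (9). This shows that $f_t(K_t^*)-\operatorname{tr}(\underline P_tS_t)\le\Lambda^{10}e_{t+1}^2$. Since $K_t^*\in\mathcal K$, condition (7) implies
$$\operatorname{tr}\big((P_t-\underline P_t)S_t\big)\le\Lambda^{-33}+\Lambda^{10}e_{t+1}^2.\tag{10}$$

**Summing the errors.** Because $\underline P_s\preceq\bar K_s^{*\top}G_s\bar K_s^*$, we have
$$P_s-P_s^*\preceq(P_s-\underline P_s)+\bar K_s^{*\top}\,\mathbb E\big[M^\top(P_{s+1}-P_{s+1}^*)M\big]\,\bar K_s^*.$$
Unrolling this inequality, and then applying (9) and (10), gives
$$e_t\le\sum_{s=t}^{h-1}\operatorname{tr}\big((P_s-\underline P_s)S^*_{t,s}\big)\le\Lambda^{11}\Big(\Lambda^{-33}+\Lambda^{10}\max_{s>t}e_s^2\Big).$$
If $e_s\le2\Lambda^{-22}$ for all $s>t$, the right side is at most $\Lambda^{-22}+4\Lambda^{-23}\le2\Lambda^{-22}$. Backward induction from $e_h=0$ completes the proof. ∎

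#### 5.4.2 Proof of Lemma 3

We apply projected stochastic gradient descent to the convex function $f_t$. The gradient estimates come from Gaussian resampling.

**Simulating second moments.** Consider any recursion
$$X_{s+1}=\mathcal F(\bar K_sX_s\bar K_s^\top+C_s),$$
with known gains, known $C_s\succeq0$ and a known positive semidefinite initial value. Let $n=\lceil3\kappa T\rceil$, and start $\widehat X$ at the same initial value. Given $\widehat X_s$, make $n$ independent queries drawn from $N(0,\bar K_s\widehat X_s\bar K_s^\top+C_s)$. Let $\widehat X_{s+1}$ be the average outer product of the responses. Then $\mathbb E\widehat X_s=X_s$.

For $W\succeq0$, the conditional mean of $\operatorname{tr}(W\widehat X_{s+1})$ has the form $\operatorname{tr}(W'\widehat X_s)+c$, with deterministic $W'\succeq0$ and $c\ge0$. By Lemma 1, its conditional second moment is at most $1+3\kappa/n$ times the square of this mean. Induction and Minkowski's inequality show that, after at most $T$ steps,
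$$\mathbb E(\operatorname{tr}W\widehat X_s)^2\le(1+3\kappa/n)^T(\operatorname{tr}WX_s)^2\le3(\operatorname{tr}WX_s)^2.\tag{11}$$

This gives two samplers.

1. Simulate (6) up to time $t$, and draw $x\sim N(0,\widehat X_t)$. Then $\mathbb Exx^\top=S_t$. By (5) and (11), $\mathbb E(x^\top Wx)^2\le9(\operatorname{tr}WS_t)^2$ for all $W\succeq0$.
2. Given $z$, start at time $t$ with $X_t=0$ and $C_t=zz^\top$. Continue with the gains $K_{t+1},\dots,K_{h-1}$ and $C_s=0$. Set
$$\hat q(z)=|z|^2+\sum_{t<s<h}\operatorname{tr}(\bar K_s^\top\bar K_s\widehat X_s)+\operatorname{tr}\widehat X_h.$$
Then $\mathbb E\hat q(z)=z^\top G_tz$. By (11) and Minkowski's inequality, $\mathbb E\hat q(z)^2\le3(z^\top G_tz)^2$.

**An unbiased gradient.** Given $K\in\mathcal K$, draw $x$ from the first sampler and an independent uniform $w\in\{-1,1\}^m$. Using fresh samples for $\hat q$, set
$$z=\bar Kx+|x|\,Uw,\qquad g=\hat q(z)\,\frac{wx^\top}{|x|},$$
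with $g=0$ if $x=0$. This takes at most $nT\le4\kappa\Lambda^2$ queries. Odd moments of $w$ vanish, so
$$\mathbb Eg=2U^\top G_t\bar KS_t=\nabla f_t(K).$$

To bound the second moment, write $z=\bar R_tx+Uv$ with $|v|\le3\Lambda|x|$. By (8), $\|U^\top G_tU\|\le2\Lambda^2+1\le3\Lambda^2$. Hence
$$z^\top G_tz\le x^\top Wx,\qquad\text{where } W=2\bar R_t^\top G_t\bar R_t+54\Lambda^4I.$$
Admissibility and (8) give
$$\operatorname{tr}(\bar R_t^\top G_t\bar R_tS_t)\le\|G_t^*\|\,\|\bar R_t\|^2\Lambda^5+1\le5\Lambda^9.$$
Thus $\operatorname{tr}(WS_t)\le64\Lambda^9$, and
$$\mathbb E\|g\|_F^2\le27m(64\Lambda^9)^2\le\Lambda^{22}.$$

By Fact 3, $\Lambda^{96}$ gradient steps give expected suboptimality at most $\Lambda^{-36}$. Markov's inequality then yields (7) with probability at least $1-\Lambda^{-3}$. ∎

### 5.5 Proof of Theorem 4

Let $\Theta$ be a $k\times k$ matrix with entries $\pm1/(6\sqrt k)$, and set
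$$F=\begin{pmatrix}I&\Theta\\\Theta^\top&I\end{pmatrix}.$$
Call $\Theta$ *good* if $\|\Theta\|\le1/2$. In that case the spectrum of $F$ lies in $[1/2,3/2]$. The *variance oracle* takes a unit vector $z$ and returns a draw from $N(0,v_\Theta(z))$, where $v_\Theta(z)$ is $z^\top Fz$ clipped to $[1/2,3/2]$.

**Lemma 4.** *For large $k$, no algorithm with at most $k^3/12$ calls to the variance oracle achieves $\|\widehat\Theta-\Theta\|_F^2\le k/1000$ with probability $2/3$ for every good $\Theta$.*

*Proof.* Write $z=(x,y)$. Flipping the sign of $\Theta_{ij}$ changes $v_\Theta(z)$ by at most $2|x_iy_j|/(3\sqrt k)$. The squares of these changes sum to at most $1/(9k)$. For $v,v'\ge1/2$, we have
$$\mathrm{KL}\big(N(0,v)\,\|\,N(0,v')\big)\le\frac{(v-v')^2}{2vv'}\le2(v-v')^2.$$
Consider $N\le k^3/12$ adaptive calls. By the chain rule, the divergences from the transcript law under $\Theta$ to those under its $k^2$ single flips sum to at most $2N/(9k)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{N/(9k^3)}<0.1$. For uniformly random $\Theta$, every estimator therefore gets at least a fraction $0.45$ of the signs wrong in expectation.

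On the other hand, squared error at most $k/1000$ allows at most a fraction $0.036$ of wrong signs. By Fact 4, $\Theta$ is good with probability at least $0.95$ for large $k$. The supposed algorithm would thus have expected error fraction at most $1/3+0.036+0.05<0.45$, a contradiction. ∎

In both parts below, $\Theta$ is good, $a=1-10^{-4}$, $\xi$ is a standard Gaussian scalar, and $\Xi$ is an independent matrix of standard Gaussians. The coefficient matrix is a constant multiple of $\xi\,\Xi F^{1/2}$.

Each of its bilinear forms is a product of two independent centered Gaussians, so (1) holds with $\kappa=9$. The response to a unit query has the law of one output of the variance oracle times an independent Gaussian vector of known covariance. It therefore suffices to recover $\Theta$ to the accuracy of Lemma 4.

#### 5.5.1 Proof of part (a)

Take $A=\sqrt{a/d}\;\xi\,\Xi F^{1/2}$ with $\Xi\in\mathbb R^{d\times d}$, and $B=0$. Then
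$$\mathcal L(P)=\frac{a\operatorname{tr}P}{d}\,F.$$
Since $\mathcal L(F)=aF$ and $\chi(F)\le3$, we have $\Gamma\le2\cdot10^4$.

Suppose that $P\succ0$ and $\mathcal L(P)\preceq P$, and scale $P$ to have trace $d$. Then $P-aF$ is positive semidefinite with trace $2k(1-a)$. The upper right block $P_{12}$ therefore satisfies
$$\|P_{12}/a-\Theta\|_*\le2k(1-a)/a.$$
Let $\widehat\Theta$ be nearest to $P_{12}/a$ in nuclear norm among matrices of operator norm at most $1/2$. Then
$$\|\widehat\Theta-\Theta\|_F^2\le\|\widehat\Theta-\Theta\|\,\|\widehat\Theta-\Theta\|_*\le4k(1-a)/a\le k/1000.$$

#### 5.5.2 Proof of part (b)

Take $M=\sqrt{c/k}\;\xi\,\Xi F^{1/2}$ with $\Xi\in\mathbb R^{k\times2k}$ and $c=36a/35>1$. Then $\mathbb E[M^\top M]=cF\preceq2I$. Under a gain $K$, a state second moment $sI$ becomes $\rho_KsI$, where
$$\rho_K=\frac ck\operatorname{tr}(\bar K^\top F\bar K)=a+\frac ck\,\|K+\Theta^\top\|_F^2.$$

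The gain $-\Theta^\top$ is stabilizing, and its cost matrix satisfies
$$P=I+\Theta\Theta^\top+\frac{c\operatorname{tr}P}{k}\,(I-\Theta\Theta^\top),\qquad\frac{\operatorname{tr}P}{k}=\frac{37}{36(1-a)}.$$
Hence $P^\star\preceq P\preceq2\cdot10^4\,I$.

A stabilizing periodic controller must have $\prod_t\rho_{K_t}<1$. Each factor is at least $a$, so more than half of the factors are below $1/a$. Thus more than half of the gains lie within Frobenius distance $r=\sqrt{(1/a-a)k}$ of $-\Theta^\top$.

Let $-\widehat\Theta^\top$ be the center of any ball of radius $r$ that contains more than half of the gains. The two balls share a gain, so $\|\widehat\Theta-\Theta\|_F^2\le4r^2\le k/1000$. ∎

## 6 Discussion

Under a kurtosis bound, the sample complexity of certifying mean-square stability is of order $\kappa\Gamma^2\log(d/\delta)$, up to an iterated logarithm of $\Gamma$. Near-optimal control is possible with polylogarithmic dependence on $d$.

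Three questions remain open. The first is to find the optimal exponents in Theorem 3, since those in our proof are far too large for practical use. The second is whether a single static gain can be learned at the same cost as a periodic controller. The third concerns access to the system. Our procedures choose the states at which they query, and we do not know the optimal rates when only one controlled trajectory is available.

## References

[1] W. M. Wonham. Optimal stationary control of a linear system with state-dependent noise. *SIAM J. Control*, 1967.

[2] W. L. De Koning. Infinite horizon optimal control of linear discrete time systems with stochastic parameters. *Automatica*, 1982.

[3] Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. *Automatica*, 2022.

[4] P. Coppens and P. Patrinos. Sample complexity of data-driven stochastic LQR with multiplicative uncertainty. *IEEE CDC*, 2020.

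[5] P. Coppens and P. Patrinos. Safe learning LQR of linear dynamics with multiplicative noise. Preprint, 2022.

[6] A. Modares, T. Charalambous and H. Modares. Data-driven stochastic LQR control with probabilistic guarantees and uncertainty refinement. arXiv:2611.05533, 2026.

[7] B. Gravell, P. Mohajerin Esfahani and T. Summers. Learning optimal controllers for linear systems with multiplicative noise via policy gradient. *IEEE Trans. Automatic Control*, 2021.

[8] K. Gatsis and G. J. Pappas. Statistical learning for analysis of networked control systems over unknown channels. *Automatica*, 2021.

[9] J. Kenanian, A. Balkan, R. M. Jungers and P. Tabuada. Data driven stability analysis of black-box switched linear systems. *Automatica*, 2019.

[10] Q. Pan, Y. Shen, L. Zhang, C. Chen and X. Guan. Sample complexity of policy gradient for log-growth control. arXiv:2605.26640, 2026.

[11] Y. Hu, A. Wierman and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. *NeurIPS*, 2022.

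[12] J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. *COLT*, 2021.

[13] J. Vanneste. Estimating generalized Lyapunov exponents for products of random matrices. *Physical Review E*, 2010.

[14] O. Al-Ghattas, J. Bao and D. Sanz-Alonso. Ensemble Kalman filters with resampling. *SIAM/ASA J. Uncertainty Quantification*, 2024.

[15] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 2001.

[16] K. Khamaru, E. Xia, M. J. Wainwright and M. I. Jordan. Instance-dependent confidence and early stopping for reinforcement learning. arXiv:2201.08536, 2022.

[17] J. A. Bagnell, S. Kakade, A. Y. Ng and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

[18] D. Misra, M. Henaff, A. Krishnamurthy and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

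[19] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[20] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[21] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 2009.

[22] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

## A Auxiliary facts

**Fact 1** (Perron–Frobenius for cones [20, Chapter 1]). A linear map on symmetric matrices that preserves the positive semidefinite cone has a nonzero positive semidefinite eigenvector whose eigenvalue is its spectral radius.

**Fact 2** (Ville's inequality). If $(W_t)$ is a nonnegative supermartingale with $W_0=1$, then $\mathbb P(\exists t:W_t\ge1/\delta)\le\delta$.

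**Fact 3** (Stochastic gradient descent [21]). Let $f$ be convex on the Euclidean ball of radius $r$ about the origin. Suppose that unbiased gradient estimates with $\mathbb E|g|^2\le\sigma^2$ are available on this ball. Run projected gradient descent from the origin with step size $r/(\sigma\sqrt N)$. Then the average of the first $N$ iterates has expected suboptimality at most $r\sigma/\sqrt N$.

**Fact 4** ([22]). The operator norm of a $k\times k$ matrix of independent uniform signs, divided by $\sqrt k$, converges to $2$ in probability.

## B Calculations for Example 1

Let $S=\sum_jc_j\xi_j$, where the $\xi_j$ are independent and centered, with variances $\sigma_j^2$ and kurtosis at most $\kappa_0\ge3$. Then
$$\mathbb ES^4\le\kappa_0\sum_jc_j^4\sigma_j^4+3\sum_{i\ne j}c_i^2c_j^2\sigma_i^2\sigma_j^2\le\kappa_0(\mathbb ES^2)^2.$$
For any constant $c_0$, it follows that
$$\mathbb E(c_0+S)^4\le8(c_0^4+\mathbb ES^4)\le8\kappa_0\big(\mathbb E(c_0+S)^2\big)^2.$$

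If $X\sim N(\mu,\sigma^2)$, then $\mathbb EX^4=\mu^4+6\mu^2\sigma^2+3\sigma^4\le3(\mathbb EX^2)^2$.

If each value of $X$ has probability at least $p$, then $X^2\le\mathbb EX^2/p$ almost surely, so $\mathbb EX^4\le(\mathbb EX^2)^2/p$.

Applying these three bounds to $w^\top Mz$ verifies the three cases of Example 1.
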